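# What do orthogonal regularizers penalize in function space?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal regularizers are defined on weight matrices, but their purpose is to influence the function that a network learns. This paper determines the penalty that they impose on this function in deep ReLU networks. Our main tool is an inequality, valid at every depth and width, that bounds the metric entropy created by a network in terms of the singular values of its layers.**

**For data with separated classes and arbitrary vector labels, we match this inequality with the sharp constant. The Frobenius regularizer measures the smallest ellipsoid that has the metric entropy of the labels, while the entrywise $l^1$ regularizer measures the shortest path through them. For arbitrary data, we identify both penalties up to logarithmic losses and a small fraction of discarded samples. The MC and SRIP regularizers impose no penalty at all when horizontal layers are allowed.**

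## I. Introduction

Penalties that pull weight matrices towards orthogonality are used to stabilize training [2], to make models easier to interpret [3], and to improve generalization [4]. Massart [1] compared the most common ones through their minimizers on a single horizontal matrix, and found that the choice of norm matters greatly. That work closes by calling for an understanding of their effect on the trained model.

A trained network generally does not minimize its regularizer, since it also has to fit the data. The effect of the regularizer is therefore governed by the least price at which given data can be fitted. This *representation cost* has been studied extensively for weight decay. Here we compute it for orthogonal regularizers.

### A. Mathematical formulation

A network of depth $L$ is a map

$$F=A_L\circ\phi\circ A_{L-1}\circ\dots\circ\phi\circ A_1,\qquad A_l(\mathbf z)=\mathbf W_l\mathbf z+\mathbf b_l,$$

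where $\phi$ is the ReLU and the hidden widths are arbitrary. The training data consist of a set $X\subset\mathbb R^{d}$ of $N\ge2$ points and a labelling $f:X\to\mathbb R^{m}$.

Given a regularizer $\mathcal R$, let $\bar{\mathcal R}(\mathbf W)$ be $\mathcal R(\mathbf W)$ minus the minimum of $\mathcal R$ over matrices of the same shape. Subtracting this constant does not affect the training of any given architecture. The representation cost is

$$\mathcal C_L(f)=\inf\Big\{\sum_{l=1}^L\bar{\mathcal R}(\mathbf W_l):\ F\text{ has depth }L,\ F|_X=f\Big\}.$$

Two functions will describe this cost. The first counts how many nearby inputs are sent far apart:

$$H_f(a)=\log\max\big\{|P|:\ P\subseteq X,\ \|f(\mathbf x)-f(\mathbf x')\|>e^a\operatorname{diam}P\ \text{ for all distinct }\mathbf x,\mathbf x'\in P\big\}.$$

For a network $F$, we define $H_F$ in the same way, with $P$ ranging over all finite subsets of $\mathbb R^d$. The second is attached to a finitely supported sequence $\mathbf s\ge0$:

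$$\Psi_{\mathbf s}(a)=\sum_i(s_i-a)_+,\qquad a\ge0.$$

It is the usual volumetric estimate for the entropy, at scale $e^a$, of the ellipsoid with semi-axes $e^{s_i}$. Note that

$$\Psi_{\mathbf s}(0)=\|\mathbf s\|_1,\qquad 2\int_0^\infty\Psi_{\mathbf s}=\|\mathbf s\|_2^2. \tag{1}$$

Logarithms are natural and $\log_+=\max(\log,0)$. For a map $g$ on $X$, we write $D_g(\mathbf x,\mathbf x')=\|g(\mathbf x)-g(\mathbf x')\|$. A set is *$r$-separated* if its pairwise distances exceed $r$. For matrices, $\|\cdot\|_2$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

### B. Regularizers and representation costs in the literature

Table I lists the regularizers of [1]. The DSO regularizer differs from SO by a constant [1, Prop. II.1], so it needs no separate treatment.

TABLE I: Regularizers for $\mathbf W\in\mathbb R^{n\times p}$, and their cost at large depth on separated data with large labels (Sections II-B, IV-A and IV-B).

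| NAME | DEFINITION | $\lim_L L\,\mathcal C_L$, TO LEADING ORDER |
|---|---|---|
| SO [2] | $\Vert\mathbf W^\top\mathbf W-\mathbf I_p\Vert_{\rm F}^2$ | $4\min\sum_is_i^2$, over $\Psi_{\mathbf s}\ge$ entropy of the labels |
| $\mathrm{Orth}_{l^1}$ [3] | $\Vert\mathbf W^\top\mathbf W-\mathbf I_p\Vert_1^2$ | $4\log^2$(length of shortest path through the labels) |
| MC [2] | $\Vert\mathbf W^\top\mathbf W-\mathbf I_p\Vert_\infty$ | $0$ |
| SRIP [2] | $\Vert\mathbf W^\top\mathbf W-\mathbf I_p\Vert_2$ | $0$ |

For weight decay, the representation cost of shallow networks was found in [5], [6]. Jacot [7], [8] introduced its infinite-depth limit and related it to notions of rank. We borrow this viewpoint.

For hard constraints, the closest result is due to Goujon [9]; see also [10] for other architectures. It states that *ReLU networks of arbitrary depth and width with $\|\mathbf W_l\|_2\le1$ are dense, uniformly on compact sets, in the 1-Lipschitz maps $\mathbb R^d\to\mathbb R^m$.* We use this theorem to identify the functions that cost nothing. To our knowledge, the cost of the other functions was not known for any orthogonal regularizer.

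### C. Contributions

We prove the following.

- The singular values of the layers control $H_F$, with no loss that depends on the depth or the width (Theorem III.2). In particular, every network satisfies $\int_2^\infty H_F\le\frac L4\sum_l\bar{\mathcal R}_{\rm SO}(\mathbf W_l)$.
- On separated data this inequality is asymptotically attained, which gives the first two lines of Table I (Theorems IV.1 and IV.2).
- On arbitrary data, SO penalizes $\int_0^\infty H_f$ and $\mathrm{Orth}_{l^1}$ penalizes $H_f(0)$, in addition to the Lipschitz constant (Theorem IV.3).
- With $M$ classes and a large output margin $\gamma$, SO-optimal networks expand about $\log M/\log\gamma$ directions per layer (Corollary V.1).
- Any data can be fitted by a network whose matrices all minimize both MC and SRIP (Proposition II.4).

These results concern optimal weights rather than training dynamics. The upper bounds require a depth that depends on the data.

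## II. From weights to functions

We will often use one observation. On a finite set, $\mathbf z\mapsto\phi(\mathbf z+c\mathbf 1)-c\mathbf 1$ is the identity for large $c$. On the training data we may therefore compose networks, add identity layers, and split a layer according to any factorization of its matrix.

### A. The infinite-depth limit

Let $\mathbf s(\mathbf W)=(\log_+\sigma_1(\mathbf W),\log_+\sigma_2(\mathbf W),\dots)$, in nonincreasing order and padded with zeros. For a network with given weights, put $\mathbf s(F)=\sum_l\mathbf s(\mathbf W_l)$. For $q\in\{1,2\}$, define

$$\rho_q(f)=\inf\Big\{\sum_l\|\mathbf s(\mathbf W_l)\|_q:\ F\text{ of any depth},\ F|_X=f\Big\}.$$

**Lemma II.1.** *A map on a finite set that strictly decreases all distances is the restriction of a network with $\|\mathbf W_l\|_2\le1$. Moreover, $\rho_q(\mathrm{id})=0$, and for maps $g,g'$ on $X$ and any matrix $\mathbf B$,*

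$$D_{g'}\le D_g\ \Rightarrow\ \rho_q(g')\le\rho_q(g),\qquad \rho_q(\mathbf Bg)\le\rho_q(g)+\|\mathbf s(\mathbf B)\|_q. \tag{2}$$

*Proof.* The restrictions of such networks to a finite set form a convex set. Indeed, bring two of them to the same depth $L\ge2$ and run them in parallel. Scale the two branches by $\sqrt t$ and $\sqrt{1-t}$ at both the input and the output, adjusting the biases. The spectral norms stay at most one, and the output is $tF+(1-t)F'$.

By Kirszbraun's extension theorem and [9], the closure of this convex set contains all 1-Lipschitz maps. In finite dimension, a convex set contains the interior of its closure. This proves the first claim.

If $D_{g'}\le D_g$, apply the first claim to $g(\mathbf x)\mapsto(1-\varepsilon)g'(\mathbf x)$, multiply by $(1-\varepsilon)^{-1}\mathbf I$, and let $\varepsilon\to0$. The remaining claims follow from the definition. □

From now on, $q=2$ refers to SO and $q=1$ to $\mathrm{Orth}_{l^1}$.

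**Proposition II.2.** *For these two regularizers, $L\,\mathcal C_L(f)\ge4\rho_q(f)^2$ for all $L$, and*

$$\lim_{L\to\infty}L\,\mathcal C_L(f)=4\rho_q(f)^2 .$$

*Proof.* Let $\mathbf e=(\sigma_i(\mathbf W)^2-1)_{i\le\min(n,p)}$. Then $\mathcal R_{\rm SO}(\mathbf W)=\|\mathbf e\|_2^2+(p-n)_+$. The entrywise $l^1$ norm dominates the nuclear norm, so $\mathcal R_{\mathrm{Orth}_{l^1}}(\mathbf W)\ge(\|\mathbf e\|_1+(p-n)_+)^2$, with equality for diagonal $\mathbf W$.

In both cases, $\bar{\mathcal R}$ therefore vanishes at $(\mathbf I\ \ \mathbf 0)$ and at matrices with orthonormal columns. Also $\bar{\mathcal R}(\mathbf W)\ge\|\mathbf e\|_q^2\ge4\|\mathbf s(\mathbf W)\|_q^2$. By the Cauchy–Schwarz inequality,

$$\log_+\operatorname{Lip}(F)\le\|\mathbf s(F)\|_q\le\sum_l\|\mathbf s(\mathbf W_l)\|_q\le\frac12\Big(L\sum_l\bar{\mathcal R}(\mathbf W_l)\Big)^{1/2}. \tag{3}$$

This gives the lower bound.

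Conversely, fix a network that fits $f$, and let $\ell_l=\|\mathbf s(\mathbf W_l)\|_q$ and $\ell=\sum_l\ell_l$. The singular value decomposition gives

$$\mathbf W_l=\mathbf U_l\mathbf B_l\mathbf V_l,\qquad \|\mathbf U_l\|_2\le1,\quad\mathbf B_l=\operatorname{diag}(e^{s_i(\mathbf W_l)}),\quad\mathbf V_l\text{ orthogonal}. \tag{4}$$

Every $\mathbf U$ with $\|\mathbf U\|_2\le1$ is a product of two matrices at which $\bar{\mathcal R}$ vanishes:

$$\mathbf U=\begin{pmatrix}\mathbf I&\mathbf 0\end{pmatrix}\begin{pmatrix}\mathbf U\\(\mathbf I-\mathbf U^\top\mathbf U)^{1/2}\end{pmatrix}. \tag{5}$$

If $\ell_l>0$, split $\mathbf B_l$ into $T_l\sim L\ell_l/\ell$ factors $\mathbf B_l^{1/T_l}$. Together they cost $(4+o(1))\ell_l^2/T_l$. Choosing the $T_l$ and adding identity layers so that the depth is $L$, we obtain a total cost of $(4+o(1))\ell^2/L$. □

For scalar outputs, this already identifies the penalty.

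**Corollary II.3.** *If $m=1$, then $\rho_1(f)=\rho_2(f)=\log_+\operatorname{Lip}(f)$.*

*Proof.* The lower bound is (3). For the upper bound, apply (2) to $f/\max(1,\operatorname{Lip}f)$ and to a $1\times1$ matrix. □

Thus, with one output, both regularizers favour interpolants of least Lipschitz constant, as in Lipschitz classification [11]. With several outputs, each expanded direction has to be paid for, and the Lipschitz constant no longer determines the cost. That case occupies Sections III and IV.

### B. Regularizers based on the spectral and entrywise $l^\infty$ norms

**Proposition II.4.** *For every $f$ and all large $L$, some network of depth $L$ fits $f$ using only matrices that minimize both MC and SRIP.*

*Proof.* Call a matrix *free* if it is a product of such minimizers. Matrices with orthonormal columns are free. By [1, Prop. II.4], a horizontal matrix minimizes SRIP when its spectral norm is at most $\sqrt2$.

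The $(p-1)\times p$ minimizer of MC in [1, Prop. II.5] has Gram matrix $\mathbf I_p-\mathbf 1\mathbf 1^\top/p$, so its rows are orthonormal. Multiplying it on the right by an orthogonal matrix gives $(\mathbf I_{p-1}\ \ \mathbf 0)$. By (5), all matrices of spectral norm at most one are free.

The row $\mathbf w=(1,1,1)/\sqrt2$ has MC value $1/2$. This is optimal, since $|w_i^2-1|<1/2$ for $i=1,2$ forces $|w_1w_2|>1/2$. Its norm is $\sqrt{3/2}<\sqrt2$, so it also minimizes SRIP. Hence the scalar $\sqrt{3/2}$ is free.

Now project $X$ injectively onto a line, and multiply by $\sqrt{3/2}$ until the labels are a strict contraction of the resulting points. Lemma II.1 completes the network. □

## III. An entropy inequality for deep networks

In the networks constructed for Proposition II.2, each layer expands distances by a factor $1+O(1/L)$. A lower bound on the cost therefore cannot afford to lose a constant at each layer, as the usual covering estimates do. We work instead with

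$$\mathcal I(\boldsymbol\xi)=I(\boldsymbol\xi;\boldsymbol\xi+\mathbf z),$$

the mutual information between a finitely supported random vector and its perturbation by an independent standard Gaussian $\mathbf z$. This quantity is unchanged by isometric embeddings. It has been used to study hidden layers in [12].

The first part of the next lemma is the entropic Kneser–Poulsen inequality of Aishwarya and Li [13]. The second part follows from the relation between information and estimation error [14]. We include a proof, which uses the motion of Alexander [15].

**Lemma III.1.** *If $\psi$ is 1-Lipschitz, then $\mathcal I(\psi(\boldsymbol\xi))\le\mathcal I(\boldsymbol\xi)$. For every matrix $\mathbf W$, we have $\mathcal I(\mathbf W\boldsymbol\xi)\le\mathcal I(\boldsymbol\xi)+\|\mathbf s(\mathbf W)\|_1$.*

*Proof.* Let the atoms of $\boldsymbol\xi_t$ move smoothly, and let $p_t$ be the density of $\mathbf u=\boldsymbol\xi_t+\mathbf z$. With $\varphi$ the Gaussian density,

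$$\partial_tp_t(\mathbf v)=-\operatorname{div}\mathbb E[\dot{\boldsymbol\xi}_t\varphi(\mathbf v-\boldsymbol\xi_t)],\qquad\nabla\log p_t(\mathbf u)=\mathbb E[\boldsymbol\xi_t|\mathbf u]-\mathbf u.$$

Since $\mathcal I(\boldsymbol\xi_t)$ equals $-\int p_t\log p_t$ up to a constant, integration by parts gives

$$\frac d{dt}\mathcal I(\boldsymbol\xi_t)=\mathbb E\big\langle\dot{\boldsymbol\xi}_t,\boldsymbol\xi_t-\mathbb E[\boldsymbol\xi_t|\mathbf u]\big\rangle=\frac12\mathbb E\big\langle\dot{\boldsymbol\xi}_t-\dot{\boldsymbol\xi}'_t,\boldsymbol\xi_t-\boldsymbol\xi'_t\big\rangle. \tag{6}$$

Here the primed atom is a conditionally independent copy given $\mathbf u$.

Along $\boldsymbol\xi_t=(\cos t\,\boldsymbol\xi,\sin t\,\psi(\boldsymbol\xi))$, $0\le t\le\pi/2$, no distance increases. So (6) is nonpositive, which proves the first claim.

Along $\boldsymbol\xi_t=\operatorname{diag}(e^{ts_i})\boldsymbol\xi$, $0\le t\le1$, expression (6) equals $\sum_is_i\,\mathbb E\operatorname{Var}(\xi_{t,i}|\mathbf u)$. Each expected conditional variance is at most $\mathbb E(\xi_{t,i}-u_i)^2=1$. Together with (4) and the first claim, this proves the second. □

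The following theorem is a nonlinear counterpart of Horn's inequality [16] for the singular values of a product. Its proof applies to any 1-Lipschitz activation.

**Theorem III.2.** *Let $F$ be a network and $\mathbf s=\mathbf s(F)$. For all $a\ge0$ and $c\ge2$,*

$$(1-3e^{-c})\,H_F(a+c)\le\Psi_{\mathbf s}(a). \tag{7}$$

*In particular,*

$$\int_2^\infty H_F\le\|\mathbf s\|_2^2,\qquad H_F(2)\le2\|\mathbf s\|_1. \tag{8}$$

*Proof.* We first write $a=\sum_la_l$, with $a_l\ge0$, so that

$$\sum_l\Psi_{\mathbf s(\mathbf W_l)}(a_l)=\Psi_{\mathbf s}(a).$$

If $a\ge s_1$, take any $a_l\ge s_1(\mathbf W_l)$; both sides vanish. Otherwise $a=ts_k+(1-t)s_{k+1}$ for some $k$ and some $t\in[0,1]$. Take $a_l=ts_k(\mathbf W_l)+(1-t)s_{k+1}(\mathbf W_l)$; both sides equal $s_1+\dots+s_k-ka$.

Fix $\mu>0$. Multiply the input by $\mu$ and the output of layer $l$ by $\mu e^{-(a_1+\dots+a_l)}$. In these coordinates the activations remain 1-Lipschitz, and the matrices become $e^{-a_l}\mathbf W_l$. Since $\|\mathbf s(e^{-a_l}\mathbf W_l)\|_1=\Psi_{\mathbf s(\mathbf W_l)}(a_l)$, Lemma III.1 gives

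$$\mathcal I(\mu e^{-a}F(\boldsymbol\xi))\le\mathcal I(\mu\boldsymbol\xi)+\Psi_{\mathbf s}(a). \tag{9}$$

Let $P$ have diameter $r$ and $|P|=e^b\ge2$ points, whose images are pairwise more than $e^{a+c}r$ apart. Take $\boldsymbol\xi$ uniform on $P$, and choose $\mu$ so that $\mu^2r^2=8be^{-c}$. The Gaussian channel bound gives

$$\mathcal I(\mu\boldsymbol\xi)\le\tfrac12\mu^2\,\mathbb E\|\boldsymbol\xi-\mathbb E\boldsymbol\xi\|^2\le\tfrac14\mu^2r^2=2be^{-c}.$$

The atoms $\mathbf y_i$ of $\mu e^{-a}F(\boldsymbol\xi)$ satisfy $\|\mathbf y_i-\mathbf y_j\|^2\ge8be^c$ for $i\ne j$. Let $\varphi_j=\varphi(\mathbf u-\mathbf y_j)$, where $\mathbf u=\mathbf y_i+\mathbf z$ and $i$ is the random index. Given $i$, the mean of $\sqrt{\varphi_j/\varphi_i}$ is $e^{-\|\mathbf y_i-\mathbf y_j\|^2/8}$. By Jensen's inequality, the conditional entropy of $i$ given $\mathbf u$ is

$$\mathbb E\log\sum_j\frac{\varphi_j}{\varphi_i}\le2\,\mathbb E\log\sum_j\sqrt{\frac{\varphi_j}{\varphi_i}}\le2\log\big(1+|P|^{1-e^c}\big)\le4\cdot2^{-e^c}\le be^{-c}.$$

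The last step uses $c\ge2$ and $b\ge\log2$. The left side of (9) is thus at least $b-be^{-c}$, and (7) follows.

Finally, take $c=2$, note that $1-3e^{-2}>1/2$, and apply (1) to obtain (8). □

## IV. Comparison of the regularizers on vector-valued data

In Sections IV-A and IV-B we assume that the data are *separated*:

$$\operatorname{diam}X\le\Delta,\qquad\|\mathbf x-\mathbf x'\|\ge1\ \text{ whenever }f(\mathbf x)\ne f(\mathbf x'). \tag{10}$$

This covers classification with a margin, whatever the shape of the classes. It also covers arbitrary labels on nearly equidistant inputs.

Let $Y=f(X)$ and $M=|Y|\ge2$. Let $h(a)$ be the logarithm of the largest size of an $e^a$-separated subset of $Y$. Choosing one preimage of each label in such a subset, we deduce from (7) that every network fitting $f$ satisfies

$$\theta\,h(a+\kappa)\le\Psi_{\mathbf s(F)}(a)\quad(a\ge0),\qquad\theta=1-3e^{-c},\quad\kappa=c+\log\Delta, \tag{11}$$

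for every $c\ge2$.

For the upper bounds, we use that a ball of radius $R$ in $\mathbb R^k$ contains a 1-separated set of at least $R^k$ points. Indeed, the unit balls around a maximal such set cover it.

### A. Regularizer based on the Frobenius norm

Define

$$\omega(Y)=\inf\{\|\mathbf s\|_2:\ \Psi_{\mathbf s}(a)\ge h(a)\text{ for all }a\ge0\}.$$

**Theorem IV.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$ and $\Delta$, such that all data satisfying (10) obey*

$$|\rho_2(f)-\omega(Y)|\le\varepsilon\,\omega(Y)+C\sqrt{\log M}.$$

*Proof. Lower bound.* Choose $c\ge2$ with $\theta\ge1-\varepsilon$, and put $A=\kappa/(1-\theta)$. Let $F$ fit $f$, and let $\mathbf s=\mathbf s(F)$. For $a\ge A$, inequality (11) gives

$$\Psi_{\mathbf s/\theta}(a)=\theta^{-1}\Psi_{\mathbf s}(\theta a)\ge h(\theta a+\kappa)\ge h(a).$$

Append to $\mathbf s/\theta$ a block of $\lceil(\log M)/A\rceil$ entries equal to $2A$. For $a\le A$, this block alone contributes at least $\log M\ge h(a)$. Hence

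$$\omega(Y)\le\|\mathbf s\|_2/\theta+2A\lceil(\log M)/A\rceil^{1/2},$$

and the lower bound follows from (3).

*Upper bound.* Let $\mathbf s$ be nonincreasing with $\Psi_{\mathbf s}\ge h$. We map the labels into a slightly larger ellipsoid without decreasing any distance. The use of trees for this purpose is familiar from the construction of Lipschitz surjections [17].

Put $T=4/\varepsilon$ and

$$k_0=\lceil(\log M)/T\rceil,\qquad k_j=\min(k_0,\#\{i:s_i>jT\})\quad(j\ge1).$$

Let $J$ be the last index with $k_J\ge1$. Set $Y_0=Y$, and for $j\ge1$ let $Y_j$ be a maximal $e^{jT}$-separated subset of $Y_{j-1}$. We claim that

$$\log|Y_j|\le T(k_j+\dots+k_J),\qquad0\le j\le J+1. \tag{12}$$

If $k_j=k_0$, the right side is at least $\log M$. Otherwise it equals $T\sum_{j'\ge j}\#\{i:s_i>j'T\}$, which is at least $\Psi_{\mathbf s}(jT)\ge h(jT)$. This proves (12). In particular, $|Y_{J+1}|=1$.

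Attach each point of $Y_{j-1}$ to a nearest point of $Y_j$. This defines a tree whose leaves are the labels. Say that two labels *split at level $j$* if their ancestors differ in $Y_j$ and agree in $Y_{j+1}$. Their distance is then at most $4e^{(j+1)T}$.

Let $n_j=\lceil2e^{Tk_j}\rceil$ and $Q_j=n_j\cdots n_J$. By (12), $Q_j\ge2^{J-j+1}|Y_j|$. Place the labels on the real line in depth-first order, starting at $0$, with a gap $1/Q_j$ between consecutive labels that split at level $j$. There are fewer than $|Y_j|$ such gaps, so all positions $t(\mathbf y)$ lie in $[0,1)$.

Give each label the digits $\lfloor Q_jt(\mathbf y)\rfloor\bmod n_j$, for $0\le j\le J$. The digits of index at least $j$ determine $\lfloor Q_jt(\mathbf y)\rfloor$. Two labels that split at level $j$ have positions at least $1/Q_j$ apart. They therefore differ in a digit of index at least $j$.

Encode the $j$th digit by a vector $\mathbf c_j(\mathbf y)$ from a 1-separated set of $n_j$ points in the ball of radius $2e^T$ of $\mathbb R^{k_j}$. We regard $\mathbb R^{k_j}$ as the first $k_j$ coordinates of $\mathbb R^{k_0}$. With $R=16e^T$, define

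$$\mathbf v(\mathbf y)=8e^T\sum_{j=0}^JR^j\mathbf c_j(\mathbf y).$$

If $\mathbf y,\mathbf y'$ split at level $j$ and their highest differing digit has index $j'\ge j$, then

$$\|\mathbf v(\mathbf y)-\mathbf v(\mathbf y')\|\ge8e^TR^{j'}\Big(1-\frac{4e^T}{R-1}\Big)\ge4e^{(j+1)T}\ge\|\mathbf y-\mathbf y'\|. \tag{13}$$

For $i\le k_0$, let $j(i)=\max\{j:k_j\ge i\}$, so that $j(i)\le s_i/T$. Put $\mathbf B=\operatorname{diag}\big(64e^{2T}(2R)^{j(i)}\big)$. Since $\mathbf c_j$ is supported on coordinates with $j(i)\ge j$,

$$\|\mathbf B^{-1}\mathbf v(\mathbf y)\|\le\tfrac14\sum_j2^{-j}\le\tfrac12 .$$

By (10), the map $\mathbf B^{-1}\mathbf v\circ f$ is therefore 1-Lipschitz on $X$. Applying (2) and (13), we conclude that

$$\rho_2(f)\le\rho_2(\mathbf v\circ f)\le\|\mathbf s(\mathbf B)\|_2\le\Big(1+\frac{\log32}T\Big)\|\mathbf s\|_2+(2T+\log64)\sqrt{k_0}.$$

Since $\log32<4$, taking the infimum over $\mathbf s$ finishes the proof. □

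If distinct labels are at distance at least $\gamma>1$, then (1) gives $\omega(Y)^2\ge2\log\gamma\log M$. Hence $\rho_2(f)/\omega(Y)\to1$ as $\gamma\to\infty$, uniformly in $N$, $M$, $d$ and $m$.

### B. Regularizer based on the entrywise $l^1$ norm

Let $\operatorname{len}(Y)$ be the length of the shortest polygonal path through all labels. Let $\gamma$ be the least distance between two distinct labels.

**Theorem IV.2.** *Under (10), $\rho_1(f)\le\log_+\operatorname{len}(Y)$. For fixed $\Delta$,*

$$\rho_1(f)/\log\operatorname{len}(Y)\to1\quad\text{as }\gamma\to\infty,$$

*uniformly over all such data.*

*Proof.* Send each input to the arclength position of its label along a shortest path, divided by $\operatorname{len}(Y)$. This map takes values in $[0,1]$, so it is 1-Lipschitz by (10). After multiplication by $\operatorname{len}(Y)$, its distances dominate $D_f$. The upper bound follows from (2).

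For the lower bound, fix $c\ge2$ and suppose that $\log\gamma\ge\kappa+1$. Let $F$ fit $f$, and put $S=\|\mathbf s(F)\|_1$. If $a\ge\kappa$ and $h(a)>0$, then $\Psi_{\mathbf s(F)}(a-\kappa)$ has a nonzero term by (11). It follows that

$$0<\theta h(a)\le S-(a-\kappa). \tag{14}$$

Let $r_j=\gamma e^{j-1}$ and $Y_0=Y$, and let $Y_{j+1}$ be a maximal $r_{j+1}$-separated subset of $Y_j$. Joining each point of $Y_j\setminus Y_{j+1}$ to a nearest point of $Y_{j+1}$ gives a spanning tree of length at most $\sum_{j:|Y_j|\ge2}|Y_j|\,r_{j+1}$.

Apply (14) at $a=\log r_j$. It shows that this sum has at most $S+1$ terms, each at most $e^{1+(S+\kappa)/\theta}$. A traversal of the tree has twice its length. Taking the infimum over $F$, we obtain

$$\log\operatorname{len}(Y)\le\frac{\rho_1(f)+\kappa}\theta+\log\big(2e(\rho_1(f)+1)\big).$$

Since $\operatorname{len}(Y)\ge\gamma$, the claim follows by letting $\gamma\to\infty$ and then $c\to\infty$. □

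### C. Arbitrary training data

We now drop (10). Define

$$E_2(f)=\log_+\operatorname{Lip}(f)+\Big(\int_0^\infty H_f\Big)^{1/2},\qquad E_1(f)=\log_+\operatorname{Lip}(f)+H_f(0).$$

**Theorem IV.3.** *For all data and $q\in\{1,2\}$,*

$$\rho_q(f)\ge\tfrac13E_q(f/8).$$

*Conversely, for every $\eta\in(0,1)$ there is a subset $X'\subseteq X$ with $|X'|\ge(1-\eta)N$ such that*

$$\rho_q(f|_{X'})\le C(\log\log3N)^{1/q}\,E_q(Kf),\qquad K=C\Big(\frac{\log N}\eta\Big)^2,$$

*where $C$ is an absolute constant.*

Both statements can be applied to subsets of $X$. They therefore bound the cost of fitting most of the data from both sides, with no dependence on the dimensions.

We use the following theorem of Mendel and Naor [18]: *for $\varepsilon\in(0,1)$, every $N$-point metric space has a subset of at least $N^{1-\varepsilon}$ points on which the metric is within a factor $O(1/\varepsilon)$ of an ultrametric.* It extends to pseudometrics by adding a small multiple of the discrete metric and passing to a limit. The colouring by scales below follows the idea of Assouad's embedding [19].

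*Proof.* Since $H_{f/8}(a)\le H_f(a+2)$, the lower bound follows from (3) and (8).

For the upper bound, apply [18] twice, with $\varepsilon=\eta/(2\log N)$. We obtain a set $X'$ of at least $Ne^{-\eta}$ points, carrying an ultrametric $\alpha$ and a pseudo-ultrametric $\beta$, such that

$$\alpha\le D_{\rm id}\le\Gamma\alpha,\qquad2e^{10}D_f\le\beta\le2e^{10}\Gamma D_f,\qquad\Gamma=O(\eta^{-1}\log N).$$

Put $K=2e^{10}\Gamma^2$, $H=H_{Kf}$ and $\ell=\log_+\operatorname{Lip}(Kf)$. From now on all maps are defined on $X'$. Consider the ultrametrics $\delta_a=\max(\alpha,e^{-a}\beta)$. Since $\beta\le e^\ell\alpha$, we have $\delta_a=\alpha$ for $a\ge\ell$.

*One step.* Let $a\ge5$ with $2a<\ell$, so that $H(a)>0$, and let $k=\lceil2H(a)/a\rceil$. Suppose that $D_g\ge\tau\delta_{4a}$ for some $\tau>0$. We construct $g'$ with

$$D_{g'}\ge\tau\sqrt{1-e^{-2a}}\;\delta_{2a},\qquad\rho_q(g')\le\rho_q(g)+6ak^{1/q}. \tag{15}$$

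For $i\in\mathbb Z$, the classes of the equivalence relation $\delta_a\le e^{ia}$ refine those of $\alpha\le e^{ia}$. Within one $\alpha$-class, representatives of different $\delta_a$-classes satisfy $\beta>e^{(i+1)a}$. Hence they satisfy $KD_f>e^a\Gamma e^{ia}$, while their diameter is at most $\Gamma e^{ia}$. There are thus at most $e^{H(a)}\le(e^a/8)^k$ of them.

Assign to these classes distinct vectors $\mathbf c_i$ from a 1-separated set in the ball of radius $e^a/8$ of $\mathbb R^k$. Choose $i_0$ with $e^{i_0a}\ge\max\delta_a$, and put

$$\mathbf v(\mathbf x)=\sum_{i\le i_0}e^{(i+1)a}\mathbf c_i(\mathbf x).$$

Consider a pair with $e^{ia}<\delta_a\le e^{(i+1)a}$. Its terms of index above $i$ agree, so

$$D_{\mathbf v}\le\tfrac12e^{(i+2)a}\le\tfrac12e^{2a}\delta_a\le\tfrac12e^{5a}\delta_{4a}. \tag{16}$$

There are two cases.

- If $\alpha\le e^{ia}$, the terms of index $i$ differ. Then $D_{\mathbf v}\ge e^{(i+1)a}-\frac12e^{(i+1)a}\ge\frac12\delta_{2a}$.
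- If $\alpha>e^{ia}$, then $\alpha>e^{-2a}\beta$. Then $\delta_{2a}=\alpha\le\delta_{4a}$.

In both cases, $g'=(\sqrt{1-e^{-2a}}\,g,\ 2\tau\mathbf v)$ satisfies the first part of (15). By (16), the distances of $(\sqrt{1-e^{-2a}}\,g,\ 2\tau e^{-6a}\mathbf v)$ are at most $D_g$. Multiplying its last $k$ coordinates by $e^{6a}$ gives $g'$, so the second part of (15) follows from (2).

*Iteration.* Start from $g=\mathrm{id}$ and $\tau=1$. Apply (15) to the values $a\in\{5,10,20,\dots\}$ with $2a<\ell$, in decreasing order. The largest such value has $\delta_{4a}=\alpha$, as required. If there is no such value, then $\delta_{10}=\alpha$ already. The product of the factors $\sqrt{1-e^{-2a}}$ exceeds $1/2$, so the final map satisfies $D_g\ge\frac12\delta_{10}\ge D_f$.

The values of $a$ sum to at most $\ell$, and $k=1$ when $a\ge2\log N$. Hence

$$\rho_q(f|_{X'})\le6\ell+6\sum_{a<2\log N}a\Big(\frac{2H(a)}a\Big)^{1/q}.$$

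The sum has $O(\log\log3N)$ terms. For $q=1$, each term is at most $2H(0)$. For $q=2$, use the Cauchy–Schwarz inequality and $aH(a)\le2\int_{a/2}^aH$. □

## V. Interpretation for classification

Consider $M$ classes satisfying (10), with one-hot labels scaled to be at mutual distance $\gamma$. Enlarging the simplex of labels uniformly would use $M-1$ directions and give an SO cost $L\,\mathcal C_L$ of order $M\log^2\gamma$. Optimal networks use far fewer directions.

**Corollary V.1.** *Fix $\Delta$ and let $\gamma\to\infty$. Uniformly in $M$, $N$ and the dimensions,*

$$\lim_LL\,\mathcal C_L\sim\begin{cases}4\min_{k\in\mathbb N}\,k\big(\log\gamma+\frac1k\log M\big)^2&\text{for SO},\\[2pt]4(\log\gamma+\log M)^2&\text{for }\mathrm{Orth}_{l^1}.\end{cases}$$

*Suppose further that $\log M/\log\gamma\to\tau$, where $k(k-1)<\tau^2<k(k+1)$ for an integer $k\ge1$. Put $\vartheta=\log\gamma+\frac1k\log M$. Then all networks that fit the data with $L\sum_l\bar{\mathcal R}_{\rm SO}(\mathbf W_l)\le(4+o(1))k\vartheta^2$ satisfy*

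$$\frac1L\sum_l\Big\|\frac L\vartheta\,\mathbf s(\mathbf W_l)-\mathbf 1_k\Big\|_2^2\to0, \tag{17}$$

*where $\mathbf 1_k$ consists of $k$ ones followed by zeros.*

*Proof.* Here $\operatorname{len}(Y)=(M-1)\gamma$. The constraint defining $\omega(Y)$ reduces to $\Psi_{\mathbf s}(\log\gamma)\ge\log M$. For nonincreasing $\mathbf s$, this means that $s_1+\dots+s_j\ge j\log\gamma+\log M$ for some $j$. The Cauchy–Schwarz inequality gives $\omega(Y)^2=\min_jj(\log\gamma+\frac1j\log M)^2$. The first claim now follows from Proposition II.2 and Theorems IV.1 and IV.2.

For the second claim, apply (11) with $c=\sqrt{\log\gamma}$. It shows that $\mathbf s=\mathbf s(F)$ satisfies

$$s_1+\dots+s_j\ge(1-o(1))(j\log\gamma+\log M)$$

for some $j\ge1$. By (3), $\|\mathbf s\|_2^2\le(1+o(1))k\vartheta^2$. Since $k$ is the unique integer minimizer of $\sqrt j+\tau/\sqrt j$, eventually $j=k$. The left side of (17) then equals

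$$\frac L{\vartheta^2}\sum_l\|\mathbf s(\mathbf W_l)\|_2^2-\frac2\vartheta(s_1+\dots+s_k)+k\le o(1).\qquad\square$$

In a nearly optimal network, almost every layer thus expands $k$ directions, all by about the same amount. The number $k$ is set by the number of classes and the margin, and does not depend on the width.

## VI. Conclusion

The regularizers compared in [1] agree on which square matrices are optimal, yet they induce different penalties on the functions computed by deep networks. Beyond the Lipschitz constant, SO charges for the entropy created at all expansion ratios, and $\mathrm{Orth}_{l^1}$ charges for its largest value. MC and SRIP can be evaded entirely through horizontal layers.

The constants are sharp for scalar outputs, and asymptotically sharp for separated data. We have not determined whether the logarithmic losses and the discarded samples in Theorem IV.3 are necessary. It also remains open whether gradient methods find networks with the structure (17).
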